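# Unbalanced Facilities on Ramanujan Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $k$ players place facilities on an $n$-vertex graph, and that every vertex is shared equally among its nearest facilities. We determine how unequal the scores can be when the graph is Ramanujan. For every degree $d\ge3$, no player scores more than $O(n/\sqrt k)$. If $k\le(d-1)/30$, every player scores $\Omega(n/k^{3/2})$. Each of two players scores at least $(1/8-O(d^{-1/2}))n$. We construct Ramanujan graphs of degree $\Theta(\sqrt n)$ showing that neither the two exponents nor the constant $1/8$ can be improved. We then consider $d$-regular $O(\sqrt d)$-expanders with $n^\epsilon\le d\le\sqrt n$, and $k$ at most a small multiple of $d$. There we find the largest possible score up to a constant factor, and also the smallest possible score outside a logarithmic window of values of $k$.

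## 1 Introduction

In a Voronoi game on a graph [6], each of $k$ players occupies a vertex. Every vertex then divides one unit of score equally among the players nearest to it. David and Talmon [5] call a graph *$z$-balanced* if, however the players are placed, all scores are within $z$ of the fair share $n/k$, up to rounding.

They showed that a $d$-regular graph whose nontrivial eigenvalues are $O(\sqrt d)$ in absolute value is $o(n)$-balanced for $k=o(d)$ players, provided that $d=n^\epsilon$ and $1/\epsilon$ is not an integer. This underlies their spectral certificate of balancedness. For the excluded degree $d=\sqrt n$ they gave a roughly regular expander on which one of two players gets only about $0.32n$.

In this paper we ask what the strongest spectral assumption, namely being Ramanujan, guarantees when no degree is excluded. The answers are as follows.

| | On every Ramanujan graph | On some Ramanujan graphs |
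|---|---|---|
| Largest score | $\le 39n/\sqrt k$ | $\ge n/(3\sqrt k)$ |
| Smallest score, if $k\le (d-1)/30$ | $\ge n/(2000k^{3/2})$ | $\le 8n/k^{3/2}$ |
| Smaller of two scores, as $d\to\infty$ | $\ge(1/8-o(1))n$ | $\le(1/8+o(1))n$ |

The examples exist for every fixed $k\ge2$ and have degree $\Theta(\sqrt n)$. They are exactly regular and satisfy the Ramanujan bound with no error term. Thus optimal expansion controls the scores to within a factor of order $\sqrt k$ in each direction, and no better.

Other work on balanced Voronoi partitions lets the designer choose the placement [4, 8]. Closer to our methods is the work on distances in Ramanujan graphs. The use of Chebyshev polynomials for this purpose goes back to [12, 3]; see also [11, 2]. Nestoridi and Sarnak [14, Corollary 1.6] proved that at most $4n^2/(d-1)^r$ vertices lie outside any ball of radius $r$. Our two-player bound rests on a refinement with $3+2/(d-1)$ in place of $4$.

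Planting a structure inside an expander is also an established method, usually giving near-Ramanujan graphs [9, 1, 13]. Our examples plant trees of depth two, as in [5], inside an algebraic graph modelled on the polarity graphs of [10].

**Initial Observations.** A lower bound on the scores needs some restriction on $k$. As noted in [5], a facility whose $d$ neighbors are all occupied has score $1$.

The following heuristic explains the square root. Suppose that the balls of some radius have density $c$. Expansion forces $k$ such balls to cover everything except a set of density about $1/(kc)$. For $c=1/\sqrt k$, the uncovered set is large enough to hold the whole ball of one more player, who then scores $n/\sqrt k$.

**Overview of the Paper.** Section 2 fixes notation and tools. Section 3 proves the guarantees in the table (Theorems 1 and 2). In Section 4 we turn probability distributions of small covariance into Ramanujan graphs (Theorem 3), which yields the three examples (Theorem 4). Section 5 treats expanders of each degree between $n^\epsilon$ and $\sqrt n$ (Theorems 5 and 6). Section 6 lists what remains open.

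## 2 Preliminaries

**Graphs and neighborhoods.** Graphs are simple unless loops are mentioned. We write $N_r(v)$ for the set of vertices at distance at most $r$ from $v$, and $N_r(S)=\bigcup_{v\in S}N_r(v)$. For a $d$-regular graph we assume $d\ge3$ and put $b=d-1$. Counting paths gives

$$|N_r(v)|\le \tfrac{d}{d-2}\,b^r\le 3b^r. \tag{1}$$

**Expanders.** Let $A=A_G$ be the adjacency matrix of $G$. Its eigenvalues are $\lambda_1\ge\dots\ge\lambda_n$, with orthonormal eigenvectors $e_1,\dots,e_n$. Put $\lambda(G)=\max_{j\ge2}|\lambda_j|$. A $d$-regular graph is a *$\lambda$-expander* if $\lambda(G)\le\lambda$. It is *Ramanujan* if $\lambda(G)\le2\sqrt b$, so it is then connected and not bipartite. Matrix norms are spectral, the norm of a graph is that of its adjacency matrix, and $J$ is the all-ones matrix. Standard norm estimates are collected in Appendix A.

**Facilities and scores.** A placement is a set $S$ of $k$ vertices, called facilities. If a vertex has $t$ nearest facilities, each of them receives a *share* $1/t$ of it. The *score* of a facility is the sum of its shares.

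**Good radii.** An integer $r\ge1$ is *$K$-good* for a $d$-regular graph if some monic polynomial $P$ of degree $r$ satisfies

$$b^r\le P(d)\le Kb^r\qquad\text{and}\qquad P(\lambda_j)^2\le Kb^r\quad(j\ge2).$$

Define the Chebyshev polynomials $P_r$ by $P_r(y+b/y)=y^r+(b/y)^r$. Then $P_r(d)=b^r+1$ and $P_r(2\sqrt b\cos t)=2b^{r/2}\cos rt$. Hence every radius is $4$-good for a Ramanujan graph. For a $C\sqrt d$-expander with $C\ge1$, the polynomial $x^r$ shows that $r$ is $(2C^2)^r$-good.

Given a $K$-good radius, put $Q=P(A)$ and $\mu=P(d)/n$. Since $P$ is monic of degree $r$,

$$Q(v,x)=0\ \text{ if } \operatorname{dist}(v,x)>r,\qquad Q(v,x)\ge1\ \text{ if }\operatorname{dist}(v,x)=r. \tag{2}$$

For every vertex set $S$, the vector $Q\mathbf 1_S-|S|\mu\mathbf 1$ is orthogonal to $\mathbf 1$, and

$$\big\|Q\mathbf 1_S-|S|\mu\mathbf 1\big\|^2\le Kb^r|S|. \tag{3}$$

Row $v$ of $Q$ is supported on $N_r(v)$ and sums to $P(d)$. Cauchy–Schwarz therefore gives $P(d)^2\le|N_r(v)|\,(P(d)^2/n+Kb^r)$, and so

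$$\frac1{|N_r(v)|}\le\frac1n+\frac K{b^r}. \tag{4}$$

**Restoring regularity.** In a graph of maximum degree at most $d$, the *deficiency* of a vertex is $d$ minus its degree. The following switching lemma is proved in Appendix B.

**Lemma 1.** *Let $G_0$ have $n$ vertices and maximum degree at most $d\le n/100$, with $nd$ even. Suppose that the deficiencies sum to at most $n/100$, and that a set $Z$ of at most $n/10$ vertices contains all deficient vertices. Then $G_0$ can be made $d$-regular by deleting a matching disjoint from $Z$ and joining each of its endpoints to one deficient vertex. The change in the adjacency matrix has norm at most $\sqrt d+1$.*

## 3 Ramanujan Graphs

This section proves the guarantees, first for any number of players and then for two.

### 3.1 Many Players

**Theorem 1.** *Consider any placement of $k$ facilities on a $d$-regular Ramanujan graph with $n$ vertices. Every score is at most $39n/\sqrt k$. If $k\le(d-1)/30$, then every score is at least $n/(2000k^{3/2})$.*

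Scores depend on the number of ties as well as on the sizes of balls. The next lemma controls both.

**Lemma 2.** *Let $r$ be $K$-good, and let $v$ belong to a placement $S$ of size $k$.*

*(a) We have $\operatorname{score}(v)\le3b^{r-1}+4n/k+8Kn^2/(kb^r)$.*

*(b) Put $y=\min\{b^r,n\}/(2K+2)$. If $3kb^{r-1}\le y$, then*

$$\frac1{\operatorname{score}(v)}\le\min\left\{\frac ky,\ \ \frac{Kkb^r}{ny}+\sqrt{\frac{Kkb^r}{y^3}}\right\}.$$

*Proof.* Let $\nu(x)$ be the number of facilities within distance $r$ of $x$. Put

$$w(x)=\sum_{u\in S}Q(u,x),\qquad s(x)=\sum_{u\in S}Q(u,x)^2 .$$

(a) Call $x$ *light* if $w(x)<k\mu/2$. By (3), the number of light vertices is at most $4Kb^r/(k\mu^2)\le4Kn^2/(kb^r)$.

Suppose that $x$ is neither light nor in $N_{r-1}(v)$. By (2) and Cauchy–Schwarz, $(k\mu/2)^2\le w(x)^2\le\nu(x)s(x)$. In particular $\nu(x)\ge1$, so the share of $v$ in $x$ is $0$ or $1/\nu(x)$. This share is therefore at most $4s(x)/(k\mu)^2$.

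Applying (3) to singletons gives $\sum_xs(x)\le k(n\mu^2+Kb^r)$. Hence these vertices contribute at most $4n/k+4Kn^2/(kb^r)$ in total. Adding the light vertices and $N_{r-1}(v)$ proves (a).

(b) Let $Y=N_r(v)\setminus N_{r-1}(S)$. By (4) and (1), $|Y|\ge2y-3kb^{r-1}\ge y$. The share of $v$ in each $x\in Y$ is exactly $1/\nu(x)\ge1/k$, which gives the first bound.

No facility is within distance $r-1$ of $Y$, so (2) gives $\nu\le w$ on $Y$. By (3),

$$\sum_{x\in Y}\nu(x)\le k\mu|Y|+\sqrt{Kkb^r|Y|}.$$

The second bound follows from $\operatorname{score}(v)\ge|Y|^2/\sum_{x\in Y}\nu(x)$ and $\mu\le Kb^r/n$. ∎

*Proof of Theorem 1.* We use Lemma 2 with $K=4$. For the upper bound, take the least $r\ge1$ with $b^r\ge n/\sqrt k$. Then $b^{r-1}\le n/\sqrt k$, and (a) gives $(3+4+32)n/\sqrt k$.

For the lower bound, take the largest $r$ with $30kb^{r-1}\le n$. Since $30k\le b$, we have $r\ge1$, and the hypothesis of (b) holds. If $b^r\ge n$, the score is at least $n/(10k)$. Otherwise $y=b^r/10$ and $b^r>n/(30k)$, so

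$$\frac1{\operatorname{score}(v)}\le\frac{40k}n+\frac{\sqrt{4000k}}{b^r}\le\frac{2000k^{3/2}}n.\qquad∎$$

### 3.2 Two Players

**Theorem 2.** *For every placement of two facilities on a $d$-regular Ramanujan graph with $n$ vertices, both scores are at least $\big(\frac18-\frac6{\sqrt{d-1}}\big)n$.*

Inequality (4) with $K=4$ would lead to the constant $1/10$. To improve it, we use the fact that every vertex starts exactly $d$ closed walks of length two.

**Lemma 3.** *Let $v$ be a vertex of a Ramanujan graph, let $r\ge1$, and put $c=b^r/n$. Then $|N_r(v)|\ge cn/(c+3+2/b)$.*

*Proof.* For $r=1$ this holds because $|N_1(v)|\ge b=cn$. For $r\ge2$ let $R=P_r+\frac b2P_{r-2}$, so that $R(d)\ge b^r$. At $x=2\sqrt b\cos t$ we have

$$R(x)=b^{r/2}\big(2\cos rt+\cos(r-2)t\big)=b^{r/2}\operatorname{Re}\big(e^{\mathrm irt}(2+e^{-2\mathrm it})\big).$$

Hence $R(x)^2\le b^r(5+4\cos2t)=b^r(1+2x^2/b)$. Since $\sum_je_j(v)^2=1$ and $\sum_j\lambda_j^2e_j(v)^2=d$, we get

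$$\sum_{j\ge2}R(\lambda_j)^2e_j(v)^2\le b^r(1+2d/b)=(3+2/b)\,b^r.$$

The derivation of (4), applied to row $v$ of $R(A)$, now gives (4) with $K=3+2/b$. ∎

*Proof of Theorem 2.* Let the facilities be $u$ and $v$. Choose $r$ such that $c=b^r/n$ lies in $[b^{-1/2},b^{1/2})$; then $r\ge1$. Twice the share of $v$ in a vertex $x$ is at least

$$\mathbf 1[x\in N_r(v)]+\mathbf 1[x\notin N_r(u)]-\mathbf 1[x\in N_{r-1}(u)]-\mathbf 1[x\notin N_{r+1}(v)].$$

Indeed, if this expression equals $2$ then $v$ is strictly nearer to $x$ than $u$ is. If it equals $1$ then $v$ is at least as near.

Now average over $x$. By Lemma 3, the first term contributes at least $c/(c+3)-1/b$. By (1), the second contributes at least $1-\min\{1,c\}-4/b$. By (1) and (4), the last two terms cost at most $3/\sqrt b$ and $4/\sqrt b$. Therefore

$$\frac{2\operatorname{score}(v)}n\ge1-\min\{1,c\}+\frac c{c+3}-\frac{12}{\sqrt b}.$$

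The function $1-\min\{1,c\}+c/(c+3)$ decreases on $(0,1]$ and increases afterwards. Its minimum is $1/4$. ∎

## 4 Unbalanced Ramanujan Graphs

We now show that Theorems 1 and 2 are tight. All three examples come from one construction, which prescribes the number of paths of length two from each facility to a typical vertex.

For a vector $g$ of $k$ nonnegative integers, define $\operatorname{sh}_j(g)$ as follows. If $g=0$, it is $1/k$. Otherwise it is $1/|\operatorname{supp}g|$ when $g_j>0$, and $0$ when $g_j=0$.

**Theorem 3.** *Let $m\ge1$ be a power of two. Let $g=(g_1,\dots,g_k)$ be a random vector of nonnegative integers, taking finitely many values, such that*

$$\mathbb E g_j=1/m\ \text{ for all }j,\qquad\|\operatorname{Cov}(g)\|<3/m.$$

*Then there is a sequence of Ramanujan graphs with $n\to\infty$ and $d=(1+o(1))\sqrt{n/m}$, together with placements $u_1,\dots,u_k$, such that $\operatorname{score}(u_j)/n\to\mathbb E\operatorname{sh}_j(g)$ for every $j$.*

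*Proof.* Let $F$ be the field of order $q=2^h$, where $h$ is odd and tends to infinity. Implied constants may depend on $k$, $m$ and $g$. Put $\theta=2^{(h+1)/2}$. Then $x\mapsto x^\theta$ is an automorphism of $F$, and $(x^\theta)^\theta=x^2$.

Let $L$ be a subgroup of order $q/m$ of $\{(a,a):a\in F\}$, and let $\Gamma=F^2/L$, a group of order $mq$. The swap $\tau(a,a')=(a',a)$ is well defined on $\Gamma$. So is the surjection $\rho(a,a')=a+a'$ onto $F$, whose fibers have size $m$. We build the graph in three steps.

**Step 1.** Let $B(x,y)=(x^\theta y,\,xy^\theta)\in\Gamma$. Define a graph $H$ on $X=F\times\Gamma$ by joining $(x,s)$ to $(y,t)$ when $s+\tau t=B(x,y)$. This relation is symmetric because $B(y,x)=\tau B(x,y)$. Loops are kept for now and contribute $1$ to the diagonal. Call the sets $\{x\}\times\Gamma$ *columns*. Every vertex has exactly one neighbor in every column.

**Step 2.** Label each column $x$ with a value $g(x)$ of $g$, using a value of probability $\pi$ on $\pi q+O(1)$ columns. For all $j$ and $x$, independently choose a uniformly random set $\Sigma_j(x)\subseteq F$ of size $g_j(x)$. For each $j$, add a root $u_j$ adjacent to a set $W_j=\{w_{j,z}:z\in F\}$ of $q$ new vertices. Join $w_{j,z}$ to $(x,s)$ when $\rho(s)+z\in\Sigma_j(x)$. Call the result $G_0$, and let $A_0$ be its adjacency matrix.

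Each vertex of $W_j$ has $mg_j(x)$ neighbors in column $x$, and each vertex of column $x$ has $g_j(x)$ neighbors in $W_j$. Since $\sum_xg_j(x)=q/m+O(1)$, all degrees are $q+O(1)$.

**Step 3.** Delete the loops, and fix an even $d=q+O(1)$ that is at least the maximum degree. Add edges between nonadjacent deficient vertices for as long as possible. The remaining deficient vertices form a clique, so their total deficiency is $O(q)$. Lemma 1 now gives a $d$-regular graph $G$ on $n=mq^2+k(q+1)$ vertices.

Step 3 changes $O(1)$ edges at each vertex. Hence, by Fact 1,

$$\lambda(G)\le\|A_0-J/(mq)\|+O(1).$$

Let $U$ be the space of functions that are constant on each column and on each $W_j$. By the neighbor counts above, $U$ and $U^\perp$ are invariant under $A_0$. They are also invariant under $J$, which vanishes on $U^\perp$. We bound the quadratic form on each space. Write $f_R,f_W,f_X$ for the restrictions of $f$ to the roots, to $W=\bigcup_jW_j$, and to $X$. Let $M$ be the $X\times W$ block of $A_0$.

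**Case 1: $f\in U^\perp$.** Here $f_R=0$, and $f$ sums to zero on each column and on each $W_j$.

We first show that $\|A_Hf_X\|\le\sqrt{2q}\,\|f_X\|$. The function $f_X$ is an orthogonal sum of functions $\phi(x)\chi(s)$, one for each nontrivial character $\chi$ of $\Gamma$. The matrix $A_H$ maps such a function to $(E\phi)(x)\chi(\tau s)$, where $E(x,y)=\chi(\tau B(x,y))$. These images are again orthogonal, so it suffices to bound $\|E\|$.

Let $\operatorname{Tr}$ be the trace from $F$ to $\mathbb F_2$, which is invariant under automorphisms. For some $(\alpha,\beta)\ne(0,0)$,

$$E(x,y)=(-1)^{\operatorname{Tr}(\alpha x^\theta y+\beta xy^\theta)}=(-1)^{\operatorname{Tr}((\alpha^\theta x^2+\beta x)\,y^\theta)}.$$

Thus $EE^{T}(x,x')$ equals $q$ if $x+x'$ is a root of $\alpha^\theta z^2+\beta z$, and equals $0$ otherwise. There are at most two roots, so $\|E\|^2\le2q$.

Next we show that $\|Mf_W\|\le(1+o(1))\sqrt q\,\|f_W\|$ for a suitable choice of the random sets. For a nontrivial additive character $\psi$ of $F$, let $\phi_{j,\psi}$ take the value $\psi(z)/\sqrt q$ at $w_{j,z}$ and vanish outside $W_j$. These vectors form an orthonormal basis for the possible $f_W$. We have

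$$(M\phi_{j,\psi})(x,s)=\frac{\psi(\rho(s))}{\sqrt q}\,S_{j,\psi}(x),\qquad\text{where } S_{j,\psi}(x)=\sum_{\sigma\in\Sigma_j(x)}\psi(\sigma).$$

Images belonging to different characters are orthogonal. For a single character,

$$\langle M\phi_{j,\psi},M\phi_{l,\psi}\rangle=m\sum_xS_{j,\psi}(x)S_{l,\psi}(x).$$

This is a sum of $q$ independent bounded terms. Its expectation is $0$ for $j\ne l$. For $j=l$ it is $q+O(1)$, because $\mathbb ES_{j,\psi}(x)^2=g_j(x)+O(1/q)$. By Fact 2 and a union bound over at most $k^2q$ sums, we can fix the sets so that every sum is within $q^{2/3}$ of its expectation. This proves the bound on $Mf_W$.

Combining the two bounds,

$$|\langle f,A_0f\rangle|\le\sqrt{2q}\,\|f_X\|^2+(2+o(1))\sqrt q\,\|f_X\|\|f_W\|\le\Big(\tfrac{\sqrt2+\sqrt6}2+o(1)\Big)\sqrt q\,\|f\|^2,$$

and $(\sqrt2+\sqrt6)/2<1.94$.

**Case 2: $f\in U$.** On functions constant on columns, $A_H$ acts as $J/(mq)$. So the $X\times X$ block of $A_0-J/(mq)$ contributes nothing. The $W\times W$ block of $J/(mq)$ has norm $O(1)$, and so do its blocks involving roots. Hence

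$$\langle f,(A_0-J/(mq))f\rangle=2\langle Df_W,(f_R,f_X)\rangle+O(\|f\|^2).$$

Here $D$ maps the unit vector $\mathbf 1_{W_j}/\sqrt q$ to the function that equals $\sqrt q$ at $u_j$, zero at the other roots, and $(g_j(x)-1/m)/\sqrt q$ on column $x$. The Gram matrix of these $k$ images is

$$q\,\big(I+m\operatorname{Cov}(g)+o(1)\big).$$

The quadratic form is therefore at most $\big(\sqrt{1+m\|\operatorname{Cov}(g)\|}+o(1)\big)\sqrt q\,\|f\|^2$ in absolute value. By assumption, $\sqrt{1+m\|\operatorname{Cov}(g)\|}<2$.

The two cases show that $\lambda(G)<2\sqrt{d-1}$ for large $q$, so $G$ is Ramanujan.

It remains to compute the scores. In $G_0$, the vertices of $X$ within distance two of $u_j$ are those in the columns with $g_j(x)>0$. Step 3 changes $N_2(u_j)$ by $O(q)$ vertices. Also $|N_1(u_j)|=O(q)$, and by (4) only $O(q)$ vertices lie outside $N_3(u_j)$. So, with $O(q)$ exceptions in total, a vertex of column $x$ is at distance $2$ from the roots with $g_j(x)>0$ and at distance $3$ from the others. The share of $u_j$ in such a vertex is $\operatorname{sh}_j(g(x))$. ∎

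**Theorem 4.** *Fix $k\ge2$ and $0<\eta<1$. For each statement below, there are arbitrarily large Ramanujan graphs of degree $\Theta(\sqrt n)$ having a placement that satisfies it.*

1. *One of two players scores at most $(1/8+\eta)n$.*
2. *One of $k$ players scores at least $n/(3\sqrt k)$.*
3. *One of $k$ players scores at most $8n/k^{3/2}$.*

*Proof.* We apply Theorem 3 three times.

(1) Take $m=1$ and $g_1=1$. Let $g_2$ equal $4$ with probability $(1-\eta)/4$, equal $1$ with probability $\eta$, and equal $0$ otherwise. It has mean $1$ and variance $3-3\eta$. Moreover, $\mathbb E\operatorname{sh}_2(g)=(1+3\eta)/8<1/8+\eta$.

(2) Take a power of two $m$ with $\sqrt{2k}\le m<2\sqrt{2k}$. With probability $1/m$, let $g=(1,0,\dots,0)$. Otherwise let $g_1=0$, and let $g_2,\dots,g_k$ be independent Bernoulli variables of mean $1/(m-1)$.

All means are $1/m$, and all variances are at most $1/m$. For distinct $j,l\ge2$,

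$$\operatorname{Cov}(g_1,g_j)=-\frac1{m^2},\qquad\operatorname{Cov}(g_j,g_l)=\frac1{m^2(m-1)}.$$

Hence $m\|\operatorname{Cov}(g)\|\le1+\sqrt k/m+k/(m(m-1))<3$. Finally, $\mathbb E\operatorname{sh}_1(g)\ge1/m>1/(3\sqrt k)$.

(3) Some player always scores at most $n/k$, so for $k\le64$ the graphs from (2) suffice. Let $\ell=k-1\ge64$, and take a power of two $m$ with $\ell/4<m\le\ell/2$. Put $a=\lfloor\sqrt\ell\rfloor$ and $\bar a=(\ell-a)/(m-1)$. Then $1\le\bar a\le8\le a$.

Let $g_1$ be Bernoulli of mean $1/m$. If $g_1=1$, put $T=a$. Otherwise choose $T\in\{\lfloor\bar a\rfloor,\lceil\bar a\rceil\}$ with mean $\bar a$. Let $(g_2,\dots,g_k)$ be the indicator of a uniformly random set of size $T$. Then $\mathbb ET=\ell/m$, so all coordinates have mean $1/m$. Also,

$$\operatorname{Var}T\le(a-\bar a)^2/m+1/4\le\ell/m+1/4.$$

By symmetry, $\operatorname{Cov}(g)$ preserves the plane spanned by $(1,0,\dots,0)$ and $(0,1,\dots,1)$. Its norm on this plane is at most its trace there, which is $\operatorname{Var}g_1+(\operatorname{Var}T)/\ell<3/m$. On the orthogonal complement it acts as the scalar $\Pr[g_2=1,g_3=0]\le1/m$. So Theorem 3 applies. Since $g$ is never zero,

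$$\mathbb E\operatorname{sh}_1(g)=\frac1{m(a+1)}<\frac4{\ell^{3/2}}<\frac8{k^{3/2}}.\qquad∎$$

*Remark 1.* By Theorems 1 and 4, the least $\delta$ for which all Ramanujan graphs are $\delta n$-balanced for $k$ players is $\Theta(1/\sqrt k)$ as $k\to\infty$. The first example also has $b^2/n\to1$ and $|N_2(u_2)|/n\to(1+3\eta)/4$, so the constant $3$ in Lemma 3 cannot be lowered.

## 5 Expanders

The examples above use special degrees. We now return to the $O(\sqrt d)$-expanders of [5] and fix the degree in advance.

Throughout this section, $\epsilon>0$ and $C\ge1$ are fixed, and implied constants depend only on them. The constant $\gamma>0$ is sufficiently small and $n$ is sufficiently large, both in terms of $\epsilon$ and $C$. We assume

$$n^\epsilon\le d\le\sqrt n,\qquad2\le k\le\gamma d,$$

and we put $i=\lfloor\log_dn\rfloor$ and $p=d^i/n$. Thus $2\le i\le1/\epsilon$ and $1/d<p\le1$. Define

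$$s^+=\frac nk\Big(1+\min\Big\{kp,\frac1p\Big\}\Big),\qquad s^-=\frac nk\min\{1,\,p\sqrt k\}.$$

**Theorem 5.** *Under these assumptions, for every placement of $k$ facilities on a $d$-regular $C\sqrt d$-expander with $n$ vertices, every score is $O(s^+)$ and $\Omega(s^-)$. If $kp\le\gamma$, then every score is $\Theta(n/k)$.*

*Proof.* The radii $r=i$ and $r=i+1$ are $K$-good for a constant $K$, and $b^r=\Theta(d^r)$ for both. Moreover, $d^{i-1}\le n/k$ and $d^{i+1}>n$. Lemma 2(a) gives $O(n/k+n/(kp))$ for $r=i$, and $O(n/k+pn)$ for $r=i+1$. Together these give $O(s^+)$.

Since $k\le\gamma d$, Lemma 2(b) applies with $r=i$ and $y=\Theta(pn)$. It gives $1/\operatorname{score}(v)=O(k/n+\sqrt k/(pn))$. If $kp\le\gamma$, it also applies with $r=i+1$ and $y=\Theta(n)$, and then it gives $\operatorname{score}(v)=\Omega(n/k)$. ∎

The next theorem shows that every expander is close to one on which these bounds are attained. Suitable starting graphs exist whenever $nd$ is even and $C$ is large in terms of $\epsilon$. Indeed, a uniformly random $d$-regular graph with $n^\epsilon\le d\le n/2$ is then a $C\sqrt d$-expander with high probability [15, Theorem A].

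**Theorem 6.** *Under the same assumptions, let $H$ be any $d$-regular $C\sqrt d$-expander with $n$ vertices. Each of the following can be achieved on a $d$-regular $(3C+6)\sqrt d$-expander $G$ that differs from $H$ in at most $n$ edges.*

1. *Some placement of $k$ facilities gives a player a score of $\Omega(s^+)$.*
2. *If $kp\ge\gamma^{-1}\ln k$, some placement of $k$ facilities gives a player a score of $O(s^-)$.*

*Proof.* Every placement has a score of at least $n/k$ and a score of at most $n/k$. For (1), it therefore suffices to assume $kp\ge1$ and obtain a score of $\Omega(\min\{pn,\,n/(kp)\})$. For (2), it suffices to obtain a score of $O(pn/\sqrt k)$.

(1) Fix a vertex $u$, and let $\tilde N=N_i(u)\setminus N_{i-1}(u)$. Balls of radius $i-1$ have at most $2d^{i-1}$ vertices, so (4) gives $|\tilde N|=\Omega(pn)$. For each $y\in\tilde N$, fix a neighbor $y'\in N_{i-1}(u)$.

Choose a uniformly random set $S'$ of $k-1$ vertices other than $u$, and put $D=N_{i-1}(S')$. Any given vertex lies in $D$ with probability at most $2kp/d\le2\gamma$. Call $y\in\tilde N$ *suitable* if $y,y'\notin D$ and $y$ has at most $8kp$ neighbors in $D$. By Markov's inequality, each $y$ is suitable with probability at least $3/4-4\gamma\ge1/2$. We can therefore fix $S'$ and a set $Y$ of suitable vertices with

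$$|Y|=\Big\lfloor\min\Big\{\frac{|\tilde N|}2,\ \frac n{2000kp}\Big\}\Big\rfloor.$$

Delete all edges between $Y$ and $D$. There are at most $n/250$ of them. Then apply Lemma 1 with $Z=Y\cup D\cup N_{i-1}(u)$, which has size at most $n/2000+2\gamma n$. Call the result $G$.

Since $|D|\le2kpn/d$, Fact 1 bounds the norm of the deleted graph by

$$\lambda(H)+\frac dn\sqrt{|Y||D|}\le(C+1)\sqrt d.$$

Hence $\lambda(G)\le(2C+3)\sqrt d$.

Every $y\in Y$ keeps its path of length $i$ from $u$ through $y'$. The vertices of $N_{i-2}(S')$ lie in $Z$ and had no neighbor in $Y$, so their neighborhoods are unchanged. Thus $N_{i-1}(S')$ is still $D$ in $G$. Every new edge has an endpoint outside $Z$, so $G$ has no edge between $D$ and $Y$. It follows that, in the placement $S'\cup\{u\}$, the facility $u$ alone wins all of $Y$.

(2) Fix a vertex $v$, put $\ell=\lfloor\sqrt{k/2}\rfloor$, and choose a set $T$ of $\ell^2$ vertices outside $N_1(v)$. The hypothesis on $kp$ implies $k\ge8$.

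**Step 1.** Delete all edges at $T$. At each neighbor of $v$, also delete $\ell$ of its edges in $H$, sparing its edge to $v$. In total, at most $kd\le\gamma n$ edges are deleted.

**Step 2.** Split $T$ into $\ell$ groups of size $\ell$, and split the neighbors of $v$ into $\ell$ parts of size at most $\lceil d/\ell\rceil$. Join the $j$th group completely to the $j$th part. All degrees remain at most $d$.

**Step 3.** Apply Lemma 1, where $Z$ consists of $T$, $N_1(v)$ and the deficient vertices. Call the result $G$.

The edges deleted in Step 1 all touch a set of at most $2d$ vertices. By Fact 1 and $d^2\le n$, they form a graph of norm at most $2(\lambda(H)+\sqrt{2d})$. The graph added in Step 2 has norm at most $\sqrt{2d}$. Hence $\lambda(G)\le(3C+6)\sqrt d$. From now on, distances refer to $G$.

Place facilities on $v$ and on $T$. A shortest path from $v$ to any $x\ne v$ passes through a neighbor of $v$, and this neighbor is adjacent to $\ell$ facilities of $T$. So the share of $v$ in $x$ is at most $1/(\ell+1)$.

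Next draw $\lceil k/4\rceil$ vertices other than $v$, independently and uniformly. By (4), a vertex $x\notin N_i(v)$ is farther than $i$ from all of them with probability $e^{-\Omega(kp)}\le1/k$. Fix an outcome in which at most $n/k$ vertices are of this kind. Put facilities on the drawn vertices, and complete the placement arbitrarily to size $k$.

Outside $N_i(v)$, only these at most $n/k$ vertices can give $v$ a positive share. Since $kp\ge1$,

$$\operatorname{score}(v)\le1+\frac{3pn+n/k}{\ell+1}=O\Big(\frac{pn}{\sqrt k}\Big).\qquad∎$$

*Remark 2.* Let $d=n^\epsilon$, where $\epsilon<1/2$ and $1/\epsilon$ is not an integer. David and Talmon obtain $o(n)$-balancedness for all $k=o(d)$. Theorems 5 and 6 show that scores of order $n/k$ are guaranteed only up to about $1/p$ players, which is polynomially fewer. For example, take $d=n^{0.4}$ and $k=n^{0.3}$. The fair share is $n^{0.7}$, while the extreme scores over all such expanders have orders $n^{0.65}$ and $n^{0.8}$.

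## 6 Outlook

Three questions remain open.

**Bounded degree.** Theorems 1 and 2 apply to graphs of constant degree, but the matching Ramanujan graphs have degree $\Theta(\sqrt n)$. We do not know the best two-player constant for a fixed $d$ as $n\to\infty$, or whether it tends to $1/8$ as $d$ grows.

**The remaining window.** Section 5 does not determine the smallest score when $\gamma<kp<\gamma^{-1}\ln k$. In this range the balls of radius $i$ around the facilities first become able to cover the graph. The third example of Theorem 4 has $kp=\Theta(1)$, which suggests that the logarithm is unnecessary.

**Exact constants.** For $k\ge3$, the extreme scores on Ramanujan graphs are determined here only up to constant factors. Are they attained by the distributions allowed in Theorem 3, as they are in the limit for $k=2$?

## A Useful Facts

**Fact 1.** *The following standard estimates hold.*

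1. *For a $d$-regular graph, $\lambda(G)=\|A-\frac dnJ\|\le\|A-tJ\|$ for every real $t$. Consequently, the $S\times T$ submatrix of $A$ has norm at most $\lambda(G)+\frac dn\sqrt{|S||T|}$.*
2. *The norm of a graph is at most its maximum degree, and does not increase when edges are deleted.*
3. *A disjoint union of complete bipartite graphs $K_{s_j,t_j}$ has norm $\max_j\sqrt{s_jt_j}$.*

**Fact 2 (Hoeffding [7]).** *A sum of $q$ independent random variables with values in $[-a,a]$ differs from its expectation by at least $t$ with probability at most $2e^{-t^2/(2qa^2)}$.*

## B Missing Proofs

*Proof of Lemma 1.* The total deficiency is even, because $nd$ is even. While it is positive, choose deficient vertices $x$ and $x'$, allowing $x=x'$ if that vertex has deficiency at least two.

Call a vertex *blocked* if it lies in $Z$, is an endpoint of a previously deleted edge, or is adjacent to $x$ or $x'$. At most $n/10+n/100+2d\le0.13n$ vertices are blocked, so they touch at most $0.13nd$ edges. The current graph has at least $(nd-n/100)/2$ edges. Hence some edge $aa'$ has no blocked endpoint.

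Replace $aa'$ by $xa$ and $x'a'$. The graph stays simple, and the total deficiency drops by two. When the process ends, the deleted edges form a matching disjoint from $Z$. The added edges form disjoint stars, each with at most $d$ leaves. By Fact 1, the change has norm at most $1+\sqrt d$. ∎
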